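# Universality of P-type Properties and Their Recognition in the Semidefinite Linear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how hard it is to recognize the semidefinite analogues of P-matrices. Given four nested open semialgebraic sets, we construct an affine family of monotone transformations, on matrices with diagonal blocks of order two, for which these are exactly the parameter sets of the Cartesian P-property, Lipschitzian unique solvability, the P₂-property and the GUS-property. Each of these properties, and the P-property, is complete for the universal theory of the reals (∀ℝ), even for monotone transformations. Except for the Cartesian P-property, both results also hold for a single block. With blocks of order two and without monotonicity, the Cartesian P₀-property is ∀ℝ-complete as well. Whether the GUS-property holds for all Kronecker amplifications of a transformation is undecidable. As applications, we prove the ∀ℝ-completeness of D-stability and of the test $\mu<1$ for the structured singular value with complex scalar blocks.

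**Keywords:** Cartesian P-property – SDLCP – Globally unique solvability – Universality – Existential theory of the reals

## 1. Introduction

Much of the theory of the semidefinite linear complementarity problem (SDLCP) is a search for the right analogue of a P-matrix. Several candidates reproduce the good behavior of P-matrices, but no test comparable to the positivity of the principal minors is known for them. This paper explains why.

Let $\mathcal S$ be the space of real symmetric block-diagonal matrices with $m$ blocks of orders $n_1,\dots,n_m$, where $n=\sum n_\nu$, equipped with the trace inner product. For a linear $L:\mathcal S\to\mathcal S$ and $Q\in\mathcal S$, the problem SDLCP$(L,Q)$ asks for $X$ such that

$$X\succeq0,\qquad Y:=L(X)+Q\succeq0,\qquad \langle X,Y\rangle=0.$$

If all blocks have order one, this is the linear complementarity problem of a matrix $M$, and the following conditions are equivalent:

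(i) every $x\ne0$ has an index $i$ with $x_i(Mx)_i>0$;

(ii) the problem has exactly one solution for every right-hand side;

(iii) the solution map is single-valued and Lipschitz continuous;

(iv) all principal minors of $M$ are positive.

Gowda and Song [14] extended (i) and (ii) to the P-, P₂- and GUS-properties. Chen and Qi [9] introduced the Cartesian P-property, proved that it gives the P₂-property and (iii), and used it to analyze merit functions and a continuation method. One of their motives was that the P₂-property is hard to work with, and they left open whether it implies (iii). For monotone $L$ one has

$$\text{Cartesian P}\ \Longrightarrow\ \text{Lipschitzian}\ \Longrightarrow\ \mathrm P_2\ \Longrightarrow\ \text{GUS}\ (\Longleftrightarrow \mathrm P);\tag{1}$$

see [9, 14], and [15, 20] for the middle implication. Explicit tests exist for special transformations, such as Lyapunov transformations [3, 14, 15, 23]. For general ones there are further sufficient conditions [10] and criteria in terms of generalized derivatives [19, 22], but these quantify over continua of matrices.

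We show that (iv) has no semidefinite counterpart. Theorem 1 says that the four classes in (1) can cut out *any* four nested open semialgebraic sets from an affine family of monotone transformations. It follows that, for $n\ge12$, none of them is given by the positivity of finitely many polynomials, and that any description by polynomial sign conditions needs degree exponential in $n$ (Corollary 1). Theorems 2 and 3 determine the complexity of recognition: the properties in (1) and the Cartesian P₀-property are ∀ℝ-complete. All of this holds for blocks of order two and, for the non-Cartesian properties, for a single block.

The closest earlier results are the co-NP-completeness theorems of Coxson [12] for P-matrices and of Tseng [28] for P₀-matrices. There, a violation has a short certificate. By our results, the semidefinite violations have no polynomially checkable certificates unless NP $=\exists\mathbb R$.

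The proofs rest on the observation that a monotone $L$ can fail these properties only on the kernel of $L+L^T$, where $L$ can be prescribed almost freely. Encoding arithmetic by simple geometric constraints follows von Staudt and Mnëv [21].

Section 2 treats monotone transformations. Section 3 proves universality, and Section 4 the complexity results. Section 5 applies the construction to two problems of matrix stability, and Section 6 concludes.

**Notation.** $X_\nu$ and $L_\nu(X)$ are the $\nu$th blocks of $X$ and $L(X)$, and $X^{(\nu)}$ is $X$ with all other blocks set to zero. We write $X=X_+-X_-$ for the decomposition into positive and negative parts, $L^T$ for the adjoint, and $\dagger$ for the Moore–Penrose inverse. We call $L$ monotone if $\langle X,L(X)\rangle\ge0$ for all $X$. Finally,

$$E:=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad J:=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

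## 2. P-type properties of monotone transformations

**Definition 1.** *A linear transformation $L:\mathcal S\to\mathcal S$ has*

(i) *the Cartesian P-property if $\max_\nu\langle X_\nu,L_\nu(X)\rangle>0$ for all $X\neq0$;*

(ii) *the Cartesian P₀-property if every $X\ne0$ has a block with $X_\nu\ne0$ and $\langle X_\nu,L_\nu(X)\rangle\ge0$;*

(iii) *the P-property if $X=0$ whenever $X$ and $L(X)$ commute and $XL(X)\preceq0$;*

(iv) *the P₂-property if $X=Y$ whenever $X,Y\succeq0$ and $(X-Y)L(X-Y)(X+Y)$ is symmetric negative semidefinite;*

(v) *the GUS-property if SDLCP$(L,Q)$ has exactly one solution for every $Q$;*

(vi) *the Lipschitzian property if it has the GUS-property and the solution is a Lipschitz function of $Q$.*

By positive homogeneity, Lipschitz continuity in (vi) is the same as Lipschitz continuity near $Q=0$.

We use two facts from [14], which hold for any block structure. First, the P-property implies solvability for every $Q$. Second, if the P-property fails then uniqueness fails. Indeed, if $Z\neq0$ commutes with $V=L(Z)$ and $ZV\preceq0$, then $Z_+V_+=Z_-V_-=0$. Thus $Z_+$ and $Z_-$ both solve the problem with $Q=V_+-L(Z_+)$. Together, these facts give

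$$L\text{ has the GUS-property}\iff\text{no SDLCP}(L,Q)\text{ has two solutions}.\tag{2}$$

**Definition 2.** *Let $L$ be monotone, $Z\ne0$ and $V=L(Z)$. We call $Z$ a witness of*

- *level 1 if $\langle Z_\nu,V_\nu\rangle=0$ for all $\nu$;*
- *level 2 if $ZV$ is nilpotent;*
- *level 3 if $ZVZ=0$;*
- *level 4 if $ZV=0$.*

A witness of one level is a witness of every lower level, and every witness satisfies $\langle Z,L(Z)\rangle=0$. By a *cell* we mean a $2\times2$ diagonal position lying inside one block.

**Proposition 1.** *Let $L$ be monotone.*

(i) *$L$ has the Cartesian P-property if and only if it has no witness of level 1.*

(ii) *$L$ has the P₂-property if and only if it has no witness of level 3.*

(iii) *The GUS- and P-properties are both equivalent to the absence of witnesses of level 4.*

(iv) *If $L$ has no witness of level 2, then it is Lipschitzian.*

(v) *Suppose that $Z=J\oplus Z'$ and $L(Z)=E\oplus V'$ with respect to some cell, where $Z'V'=0$. Then $L$ is not Lipschitzian.*

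We need one lemma.

**Lemma 1.** *Let $X,X'\succeq0$, $Z=X-X'$ and $W=X+X'$. Suppose that $ZVW=-N$ with $N\succeq0$. Then the eigenvalues of $ZV$ are real and nonpositive. If they are all zero, then $ZVZ=0$.*

*Proof.* The range of $W$ contains that of $Z$, so $WW^\dagger Z=Z$. Hence $ZV$ has the same characteristic polynomial as $ZVWW^\dagger=-NW^\dagger$, and therefore as $-(W^\dagger)^{1/2}N(W^\dagger)^{1/2}\preceq0$. If all eigenvalues vanish, then $NW^\dagger=0$, and $ZVZ=ZVWW^\dagger Z=0$. □

*Proof of Proposition 1.* (i) The numbers $\langle Z_\nu,L_\nu(Z)\rangle$ have a nonnegative sum. So none is positive exactly when all are zero.

(ii) Suppose that $X,Y$ violate the P₂-property, and put $Z=X-Y$. By Lemma 1, the eigenvalues of $ZL(Z)$ are nonpositive. Their sum is nonnegative, so they vanish, and Lemma 1 shows that $Z$ has level 3. Conversely, if $ZVZ=0$, then $ZV(Z_++Z_-)=0$, so $Z_+,Z_-$ violate the P₂-property.

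(iii) A negative semidefinite matrix with nonnegative trace is zero. This gives the claim for the P-property, which is implied by the GUS-property. If the GUS-property fails, (2) gives two solutions $(X,Y)\ne(X',Y')$ of one problem. Then

$$0\le\langle X-X',Y-Y'\rangle=-\langle X,Y'\rangle-\langle X',Y\rangle.$$

Thus $XY'=X'Y=0$, and $X-X'$ has level 4.

(iv) By (iii), $L$ has the GUS-property. Any two complementary pairs satisfy the identity behind the P₂-property in [14]:

$$(X-X')(Y-Y')(X+X')=-XY'X-X'YX'.$$

By Lemma 1, $(X-X')(Y-Y')$ has real nonpositive eigenvalues. If $L$ is not Lipschitzian, there is a sequence of pairs of solutions with $\|X-X'\|=1$ and $Q-Q'\to0$. Along a subsequence, $X-X'\to Z\ne0$ and $Y-Y'\to L(Z)$. The eigenvalues of $ZL(Z)$ are then real and nonpositive, with a nonnegative sum. So $Z$ has level 2.

(v) For $t>0$, put $x_\pm=(\pm t,1)^T$ and $y=(1,-t)^T$, and define

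$$X=\frac{x_+x_+^T}{2t}\oplus Z'_+,\quad Y=yy^T\oplus V'_+,\qquad X'=\frac{x_-x_-^T}{2t}\oplus Z'_-,\quad Y'=0\oplus V'_-.$$

These pairs solve the problems with $Q=Y-L(X)$ and $Q'=Y'-L(X')$. We have $X-X'=Z$, while $Q-Q'=(yy^T-E)\oplus0\to0$ as $t\to0$. □

The next result lets us prescribe the witnesses.

**Proposition 2.** *Let $A,C:\mathbb R^d\to\mathcal S$ be linear, with $A$ injective. Put $\Pi=AA^\dagger$, $B=CA^\dagger$ and*

$$L:=B-B^T(I-\Pi)+(I-\Pi).\tag{3}$$

*Then $L(Az)=Cz$ for all $z$. Moreover, for $X\in\mathcal S$ and $z=A^\dagger X$,*

$$\langle X,L(X)\rangle=\|X-Az\|^2+\langle Az,Cz\rangle.\tag{4}$$

*In particular, if $\langle Az,Cz\rangle\equiv0$, then $L$ is monotone and all its witnesses lie in the range of $A$.*

*Proof.* The first claim follows from $A^\dagger A=I$ and $(I-\Pi)A=0$. For the second, note that $\langle X,BX\rangle-\langle BX,(I-\Pi)X\rangle=\langle\Pi X,BX\rangle=\langle Az,Cz\rangle$. □

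For fixed $A$, the transformation (3) depends affinely on $C$. For rational data it is computable in polynomial time.

*Example 1.* Taking $Az=zJ$ and $Cz=zE$ on a single block of order two gives

$$L(X)=\begin{pmatrix}x_{11}+x_{12}&-x_{11}/2\\-x_{11}/2&x_{22}\end{pmatrix}.$$

Its witnesses are the nonzero multiples of $J$, and $JEJ\ne0$. By Proposition 1, $L$ has the P₂-property but is not Lipschitzian. So the question from [9] mentioned above has a negative answer.

## 3. Universality

**Theorem 1.** *Let $\Omega_1\subseteq\Omega_2\subseteq\Omega_3\subseteq\Omega_4$ be open semialgebraic subsets of $\mathbb R^k$. There are a space $\mathcal S$ with all blocks of order two and an affine family $(L_p)_{p\in\mathbb R^k}$ of monotone transformations of $\mathcal S$ such that*

1. *$L_p$ has the Cartesian P-property $\iff p\in\Omega_1$;*
2. *$L_p$ has the Lipschitzian property $\iff p\in\Omega_2$;*
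3. *$L_p$ has the P₂-property $\iff p\in\Omega_3$;*
4. *$L_p$ has the GUS-property (equivalently, the P-property) $\iff p\in\Omega_4$.*

*There is also an affine monotone family on a single block that satisfies statements 2, 3 and 4.*

We refer to these as properties 1 to 4. The proof uses a normal form for real equations.

**Definition 3.** *A bounded system $\Sigma$ in $x\in\mathbb R^d$, $d\geq1$, consists of the bounds $|x_i|\le R$ for all $i$, where $R\ge1$, and of finitely many equations $x_l=x_i^2$ and $\ell(x)=0$ with $\ell$ affine. The coefficients of each $\ell$ may depend affinely on a parameter $p$.*

**Lemma 2.** *Every closed semialgebraic set $F\subseteq\mathbb R^k$ is the set of parameters for which some bounded system is feasible.*

*Proof.* By the finiteness theorem [6, Theorem 2.7.2], $F=\bigcup_j\bigcap_l\{g_{jl}\ge0\}$ for finitely many polynomials $g_{jl}$. Let $\hat g_{jl}(u_0,u)$ be homogenizations of even degree, and consider

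$$u=u_0p,\qquad u_0^2+\|u\|^2=1,\qquad \prod_j\sum_l\big(\hat g_{jl}(u_0,u)-y_{jl}^2\big)^2=0.$$

The first two equations force $u_0\ne0$. Hence the system is solvable exactly when $p\in F$, and it then has a solution whose norm is bounded independently of $p$. Introduce a variable for each intermediate result, using $4xy=(x+y)^2-(x-y)^2$ for products. The new variables are also bounded independently of $p$. □

We homogenize a bounded system in the variables $z=(z_0,z_1,\dots,z_d,w_1,\dots,w_d)$. Its three kinds of constraints give the *forms of $\Sigma$*:

$$z_0z_l-z_i^2,\qquad z_0\,\hat\ell(z),\qquad (Rz_0-z_i)(Rz_0+z_i)-w_i^2.\tag{5}$$

Here $\hat\ell$ is the linear form that homogenizes $\ell$. Each form in (5) is written as $q=ac-b^2$ with $a,b,c$ linear, and $b=0$ for the second kind.

**Lemma 3.** *The forms (5) have a common zero $z\ne0$ if and only if $\Sigma$ is feasible. Every such zero has $z_0\ne0$.*

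*Proof.* If $z_0=0$, the forms of the third kind give $z_i^2+w_i^2=0$ for all $i$. For $z_0=1$, the equations express the constraints of $\Sigma$, with slack variables $w_i$. □

**Proposition 3.** *Let bounded systems $\Sigma_j$ be given for $j$ in a nonempty set $\mathcal J\subseteq\{1,2,3,4\}$. Let $s$ be their total number of forms, and put $r=2s+|\mathcal J\setminus\{4\}|$. If $\mathcal S$ has $r$ disjoint cells, there is an affine family of monotone transformations $L_p$ of $\mathcal S$ such that, for $i=2,3,4$,*

$$L_p\text{ has property }i\iff\Sigma_j\text{ is infeasible at }p\text{ for all }j\in\mathcal J\text{ with }j\ge i.\tag{6}$$

*If the cells lie in different blocks, (6) also holds for $i=1$. For rational data, the construction takes polynomial time.*

*Proof.* To a form $q=ac-b^2$ of the first or third kind, attach

$$Z_q=\begin{pmatrix}a&b\\b&c\end{pmatrix},\qquad V_q=\begin{pmatrix}c&-b\\-b&a\end{pmatrix}.$$

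To a form of the second kind, attach $Z_q=z_0I$ and $V_q=\hat\ell(z)I$. In both cases,

$$Z_qV_q=q(z)I.\tag{7}$$

We also use four *markers*,

$$(G_1,H_1)=(J,I),\quad (G_2,H_2)=(J,E),\quad (G_3,H_3)=(E,J),\quad (G_4,H_4)=(0,0).$$

Direct multiplication shows that $(G_j,H_j)$ satisfies the condition of level $i$ exactly when $i\le j$.

Give each system its own vector of variables $z^j$, and let $z=(z^j)_{j\in\mathcal J}$. Define the pair $(Az,C_pz)$ cell by cell:

- each form $q$ fills two cells, with $(Z_q,V_q)$ and $(Z_q,-V_q)$;
- each $j\in\mathcal J\setminus\{4\}$ fills one cell, with $z_0^j(G_j,H_j)$;
- all remaining entries are zero.

The map $A$ does not depend on $p$, and the forms of the third kind make it injective. The map $C_p$ is affine in $p$, and $\langle Az,C_pz\rangle\equiv0$. Let $L_p$ be given by Proposition 2.

Every witness has the form $Az$ with $z\ne0$. At levels 2, 3 and 4, the product $(Az)(C_pz)$ has trace zero in each cell. The same is true at level 1 if the cells lie in different blocks. By (7), all forms then vanish at $z$.

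When all forms vanish, only the markers contribute to this product. By Lemma 3, $z_0^j\ne0$ exactly when $z^j\ne0$. So $Az$ has level $i$ exactly when $z^j=0$ for all $j<i$. It follows that a witness of level $i$ exists if and only if some $\Sigma_j$ with $j\ge i$ is feasible.

Proposition 1 now gives (6) for $i=1,3,4$, and the implication $\Leftarrow$ for $i=2$. If $\Sigma_4$ is feasible, the GUS-property fails. If $\Sigma_2$ is feasible, take a zero $z^2$ with $z_0^2=1$, set the other variables to zero, and apply Proposition 1(v).

Finally, if $\Sigma_3$ is feasible, we obtain in the same way $Z=E\oplus Z'$ and $L_p(Z)=J\oplus V'$ with $Z'V'=0$. In the proof of Proposition 1(v), interchange the cell of $X$ with that of $Y$, and the cell of $X'$ with that of $Y'$. This gives complementary pairs with $X-X'\to Z$ and $Y-Y'=L_p(Z)$. Hence $Q-Q'\to0$, and $L_p$ is not Lipschitzian. □

*Proof of Theorem 1.* By Lemma 2, choose $\Sigma_j$ feasible exactly outside $\Omega_j$. Apply Proposition 3 to $r$ blocks of order two, or to one block of order $2r$. The right side of (6) says that $p\in\bigcap_{j\ge i}\Omega_j=\Omega_i$. □

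P-matrices of order $n$ are described by the positivity of finitely many polynomials of degree at most $n$. Both features of this description are lost for the SDLCP.

**Corollary 1.** *Let $k\ge0$ be an integer and $n\ge8k+12$. Let $\mathcal C$ be the class of transformations with one of the properties 1 to 4 on blocks of order two, or with one of the properties 2 to 4 on a single block.*

(i) *$\mathcal C$ is not of the form $\{L:f_1(L)>0,\dots,f_N(L)>0\}$ with polynomials $f_i$.*

(ii) *Every description of $\mathcal C$ by a finite Boolean combination of polynomial sign conditions uses a polynomial of degree at least $2^k$.*

*Proof.* Let $\Sigma_4$ consist of $x_1=p_1$, the equations $x_{i+1}=x_i^2$ for $1\le i\le k$, and $x_{k+1}=p_2$, with $R=1$. It has $2k+3$ forms, so $4k+6$ cells suffice. By Proposition 3, $L_p\notin\mathcal C$ exactly on the arc

$$\Gamma=\{p:\ p_2=p_1^{2^k},\ |p_1|\le1\}.$$

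Each point of $\Gamma$ is a boundary point of $\{p:L_p\in\mathcal C\}$. Hence any description contains a polynomial $f$ such that $f(L_p)$ is not identically zero but vanishes at infinitely many points of $\Gamma$. Then $p_2-p_1^{2^k}$ divides $f(L_p)$, which proves (ii). It also follows that $f(L_p)=0$ at $p=(2,2^{2^k})$, where $L_p\in\mathcal C$. This proves (i). □

## 4. Complexity of recognition

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to deciding an existential sentence over the reals. The class $\forall\mathbb R$ consists of their complements. One has NP $\subseteq\exists\mathbb R\subseteq$ PSPACE; see [24]. In this section, $L$ is given by its rational matrix in the standard basis of $\mathcal S$.

**Theorem 2.**

(i) *For blocks of order two, each of the Cartesian P-, Lipschitzian, P₂-, GUS- and P-properties is ∀ℝ-complete.*

(ii) *For a single block, each of the last four is ∀ℝ-complete.*

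*In both cases, hardness persists for monotone $L$. For property $i\le3$, it persists when $L$ is also known to have property $i+1$.*

We use two known results. Abrahamsen, Adamaszek and Miltzow [1] proved that it is ∃ℝ-complete to decide whether equations of the types $x=1$, $x+y=z$ and $xy=1$ have a common solution in $[1/2,2]^d$. Express products through squares, and the ranges by $x-1/2=u^2$ and $2-x=v^2$. This shows that *feasibility of rational bounded systems with $R=16$ and no parameters is ∃ℝ-hard.*

The second result follows from the bit-size bound for quantifier elimination [5, Theorem 14.16] and Cauchy's bound on roots. Its use with repeated squaring is standard [25].

**Lemma 4.** *There is a polynomial $N$ with the following property. If $\mathcal T\subseteq\mathbb R$ is defined by an existential formula of length $s$ with rational polynomials of degree at most four, then every nonzero boundary point $t$ of $\mathcal T$ satisfies*

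$$2^{-2^{N(s)}}<|t|<2^{2^{N(s)}}.$$

*Proof of Theorem 2.* Apply Proposition 3 with $\mathcal J=\{i\}$. The resulting $L$ is monotone and has every property with a larger number. It has property $i$ exactly when $\Sigma_i$ is infeasible. This proves hardness.

For membership, express each semidefiniteness condition by a factorization $UU^T$. The failure of the Cartesian P-, P- or P₂-property is then an existential sentence of polynomial length. By (2), so is the failure of the GUS-property.

For the Lipschitzian property, let $\mathcal T$ be the set of $t\ge0$ for which some complementary pairs $(X,Y)$ and $(X',Y')$ satisfy

$$\|X-X'\|^2>t\,\|Y-Y'-L(X-X')\|^2.$$

This is an interval containing zero. By (2), $L$ is Lipschitzian exactly when $\mathcal T$ is bounded. By Lemma 4, $\mathcal T$ is unbounded exactly when it contains $2^{2^{N(s)}}$. This number is defined by $N(s)$ squarings, so we again obtain an existential sentence of polynomial length. □

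The case $\mathcal J=\{4\}$ shows more. For blocks of order two, *every* property that follows from the Cartesian P-property and implies the P-property is ∀ℝ-hard.

By homogeneity, the Lipschitzian property is the strong regularity of the solution $X=0$ of SDLCP$(L,0)$. Ma and Sun [19] showed that strong regularity and the Aubin property coincide for generalized equations over the semidefinite cone. Deciding either of them at this solution is therefore ∀ℝ-complete, even for monotone $L$.

Every monotone transformation has the Cartesian P₀-property. To treat this property, we add one negative square to (4) and force it to be doubly exponentially small at any violation.

**Theorem 3.** *From a rational bounded system $\Sigma$ without parameters, one can compute in polynomial time a transformation $L$ on blocks of order two such that*

(i) *if $\Sigma$ is infeasible, then $L$ has the Cartesian P-property;*

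(ii) *if $\Sigma$ is feasible, then $L$ does not have the Cartesian P₀-property.*

*Hence, for blocks of order two, the Cartesian P₀-property is ∀ℝ-complete, and every property between the Cartesian P- and P₀-properties is ∀ℝ-hard.*

*Proof.* Let $\gamma=\min_{\|z\|=1}\max_q|q(z)|$, where $q$ runs over the forms of $\Sigma$. By Lemmas 3 and 4, we can compute a polynomially bounded $K$ such that

$$\gamma\le8^{-2^K}\ \Longrightarrow\ \Sigma\text{ is feasible}.\tag{8}$$

Extend $\Sigma$ to a bounded system $\Sigma'$ by adding variables $y_0,\dots,y_K$ with $y_0=1/8$ and $y_{i+1}=y_i^2$. Let $d$ be the number of variables of $\Sigma'$ and $u$ its homogeneous vector. We keep the names $z_0$ and $y_i$ for coordinates of $u$.

For each form $q=ac-b^2$ of $\Sigma'$, let $(Au,Cu)$ have the two blocks

$$\left(\begin{pmatrix}a&z_0\\z_0&b\end{pmatrix},\ \pm\begin{pmatrix}c&0\\0&-b\end{pmatrix}\right).$$

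Their inner products are $\pm q(u)$. Add a last block $(y_KE+z_0J,\,-\eta^2y_KE)$, numbered $m$. The map $A$ is injective. Proposition 2 gives $L$ with

$$\langle X,L(X)\rangle=\|X-Au\|^2-\eta^2y_K^2,\qquad u=A^\dagger X.\tag{9}$$

From (3), compute an integer $\Lambda\ge1$ of polynomial length that bounds the operator norms of $A$ and $L$ for all $\eta\in[0,1]$. Set

$$D=2(1+dR^2),\qquad \sigma=\frac1{16D},\qquad \eta=\frac{\sigma}{4\Lambda^2}.$$

Write $g_\nu(X)=\langle X_\nu,L_\nu(X)\rangle$.

(i) Suppose that $X\ne0$ and $g_\nu(X)\le0$ for all $\nu$. Put $u=A^\dagger X$ and $t=\eta|y_K|$. By (9), $\|X-Au\|\le t$ and $|g_\nu(X)|\le t^2$. In particular $u\ne0$, so we may assume $\|u\|=1$. Then $t\le1$, and every form of $\Sigma'$ satisfies

$$|q(u)|\le t^2+\Lambda(2\Lambda t+t^2)\le4\Lambda^2t=\sigma|y_K|.$$

Summing over the forms of the third kind gives $1\le(1+dR^2)z_0^2+d\sigma$. Hence $z_0^2\ge1/D$.

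At $\bar u=u/z_0$, all forms are at most $\theta:=\sigma|y_K|/z_0^2$ in absolute value, and

$$\theta\le1/16,\qquad \theta\le|\bar y_K|/16.$$

Put $\epsilon_i=8^{-2^i}$. We claim that $|\bar y_i|\le\epsilon_i+2\theta$. This holds for $i=0$, and the induction step is

$$|\bar y_{i+1}|\le(\epsilon_i+2\theta)^2+\theta=\epsilon_{i+1}+\theta(4\epsilon_i+4\theta+1)\le\epsilon_{i+1}+2\theta.$$

Thus $16\theta\le\epsilon_K+2\theta$, and so $\theta\le\epsilon_K$. The part of $\bar u$ that belongs to $\Sigma$ has norm at least one. Therefore $\gamma\le\epsilon_K$, and $\Sigma$ is feasible by (8).

(ii) Let $u$ be a common zero of the forms of $\Sigma'$ with $z_0=1$. Then $y_K>0$. Put $X=Au$ and $M_{\nu\lambda}=\langle X^{(\nu)},L(X^{(\lambda)})\rangle$. For $x\in\mathbb R^m$, the matrix $X(x)=\sum_\nu x_\nu X^{(\nu)}$ satisfies

$$g_\nu(X(x))=x_\nu(Mx)_\nu.\tag{10}$$

In particular, $M\mathbf 1=-\eta^2y_K^2e_m$.

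We show that the leading principal submatrix $M'$ of order $m-1$ is nonsingular. Suppose that $x_m=0$ and $x^TMx=0$, and put $u'=A^\dagger X(x)$. The last block of $X(x)$ vanishes, so $|y'_K|\le\|X(x)-Au'\|$. Since $\eta<1$, (9) gives $X(x)=Au'$. All blocks of $Au'$ have the same off-diagonal entry, while that entry in block $\nu$ of $X(x)$ is $x_\nu$. Hence $x=0$.

Now solve $M'h=-\mathbf 1$, and let $x=\mathbf 1+\tau(h,0)$. For small $\tau>0$ we have $x>0$ and $Mx<0$. By (10), $X(x)$ violates the Cartesian P₀-property.

Membership in ∀ℝ is immediate from Definition 1. □

Theorem 3 covers, for example, membership in the union over $\kappa\ge0$ of the Cartesian $P_*(\kappa)$ classes used in interior-point theory [18].

For the Cartesian P-property, the hardness comes from having many nonscalar blocks.

**Proposition 4.** *The Cartesian P-property is decidable in polynomial time if $m$ is fixed. It is co-NP-complete if only the number of blocks of order at least two is bounded by a constant.*

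*Proof.* One can decide in polynomial time whether a fixed number of rational quadratic forms have a common nonzero real zero [4, 16]. Adding squared slack variables extends this to weak inequalities, which proves the first claim.

For the second claim, hardness is Coxson's theorem [12]. To prove membership, let $X$ violate the property, and form $M$ as in (10) from its nonzero blocks. Since $M\mathbf 1\le0$, there is a minimal index set $\alpha$ with $\det M_{\alpha\alpha}\le0$. Choose $j\in\alpha$, and let $x$ be column $j$ of the adjugate of $M_{\alpha\alpha}$, extended by zeros. Then $x_j>0$, and $X(x)$ is a violation with $g_\nu(X(x))=0$ for all $\nu\ne j$.

As a certificate, record $j$ and, for each other scalar block, a vanishing factor of $g_\nu$. What remains is a bounded number of homogeneous quadratic inequalities on a rational subspace, which can be checked in polynomial time. □

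The classical transformations are given by formulas

$$L(X)=\sum_i\big(F_iXG_i^T+G_iXF_i^T\big).\tag{11}$$

The *$k$th amplification* $L^{[k]}$ replaces $F_i,G_i$ by $F_i\otimes I_k,G_i\otimes I_k$. For Lyapunov transformations, the criterion in [14] decides the GUS-property for all $k$ at once. No computable criterion does so in general.

**Theorem 4.** *Given a rational formula (11) on a single block, it is undecidable whether every $L^{[k]}$ has the GUS-property, even if all $L^{[k]}$ are known to be monotone. The same holds for the P-property.*

*Proof.* Slofstra [26], using the characterization of Cleve and Mittal [11], proved the following problem undecidable. Given equations $\prod_{i\in e}x_i=\pm I$, decide whether they have a solution in Hermitian involutions of some finite order such that the variables of each equation commute.

For every equation $e$ and every sign vector $\sigma$ that satisfies it, introduce an orthogonal projection $P_{e,\sigma}$. Require that $\sum_\sigma P_{e,\sigma}=I$, and that $\sum_\sigma\sigma_iP_{e,\sigma}$ be the same for all $e\ni i$. Orthogonal projections that sum to $I$ are mutually orthogonal, so the new problem is equivalent by the spectral theorem. Complex solutions give real ones of twice the order. It is therefore undecidable whether rational linear equations $\hat\ell(I,P_1,\dots,P_d)=0$ have a solution in real orthogonal projections of some order.

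Take the forms $z_0z_i-z_i^2$ and $z_0\hat\ell(z)$, and fill cells with $(Z_q,\pm V_q)$ as in Proposition 3. Let $L$ be given by (3). Extend $L$ by the identity on skew-symmetric matrices. The extension commutes with transposition, so it has a computable rational formula (11).

The symmetric matrices of order $nk$ split orthogonally as

$$(\mathrm{Sym}_n\otimes\mathrm{Sym}_k)\oplus(\mathrm{Skew}_n\otimes\mathrm{Skew}_k),$$

and $L^{[k]}$ acts as $(L\otimes I)\oplus I$. By (4), it is monotone, and its witnesses arise by substituting symmetric $k\times k$ matrices for the variables $z_i$. Multiplying out the cells shows that the witnesses of level 4 are the nonzero solutions of

$$z_0z_i=z_iz_0=z_i^2,\qquad z_0\hat\ell(z)=0.$$

A solution in projections gives such a witness, with $z_0=I$. Conversely, a nonzero solution has $z_0\ne0$. Restricting all matrices to an eigenspace of $z_0$ with eigenvalue $\lambda\ne0$, and dividing by $\lambda$, gives a solution in projections. Proposition 1(iii) completes the proof. □

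## 5. Applications to matrix stability

We now apply Proposition 2 with $\mathcal S=\mathbb R^n$. Consider a list of pairs $(\alpha,\beta)$ of rational linear forms in $u$, in which every coordinate of $u$ occurs as one of the forms. Each pair gives two coordinates of $(Au,Cu)$, namely $(\alpha,\beta)$ and $(\beta,-\alpha)$. Then $A$ and $C$ are injective and $\langle Au,Cu\rangle\equiv0$. We obtain a rational matrix $M$ such that, for complex vectors,

$$MAu=Cu,\qquad \operatorname{Re}x^*Mx=\|x-\Pi x\|^2.\tag{12}$$

In particular, $M$ is nonsingular. Below, $\mathrm i$ denotes the imaginary unit.

Doyle's structured singular value [13], with nonrepeated complex scalar blocks, satisfies $\mu(T)\ge1$ exactly when some $0\ne v\in\mathbb C^n$ has $|(Tv)_j|\ge|v_j|$ for all $j$. NP-hardness was proved in [7] for real and mixed blocks, and in [27] for complex blocks.

**Proposition 5.** *For nonrepeated complex scalar blocks, deciding whether $\mu(T)<1$ is ∀ℝ-complete, even for rational $T$ with $\|T\|_2\le1$.*

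*Proof.* Membership is clear. For $M$ as in (12), the matrix $T=(I-M)(I+M)^{-1}$ satisfies $\|T\|_2\le1$. With $v=(I+M)x$, we have

$$|v_j|^2-|(Tv)_j|^2=4\operatorname{Re}\big(\bar x_j(Mx)_j\big).$$

Thus $\mu(T)<1$ is the Cartesian P-property of $M$ on a product of complex planes. Write $\alpha\perp\beta$ for $\operatorname{Re}(\bar\alpha\beta)=0$. By (12), the property fails exactly when some complex $u\ne0$ satisfies $\alpha(u)\perp\beta(u)$ for every pair in the list.

Given a bounded system, let $u=(\xi,\zeta)$ consist of two complex copies of its homogeneous vector. For all indices $j,l$ and all forms $ac-b^2$, impose

$$\xi_j\perp\zeta_l,\qquad \xi_j+\zeta_j\perp\xi_l-\zeta_l,\qquad a(\xi)+b(\zeta)\perp c(\xi)-b(\zeta).$$

By the first two families, $\xi$ and $\zeta$ have the same real Gram matrix, and their coordinates span orthogonal subspaces of the plane. Their nonzero solutions are therefore $\xi=\omega z$ and $\zeta=\pm\mathrm i\omega z$, with $z\ne0$ real and $|\omega|=1$. The third family then reads $a(z)c(z)-b(z)^2=0$. By Lemma 3, $\mu(T)\ge1$ exactly when the system is feasible. □

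A real matrix $M$ is *D-stable* if, for every positive diagonal $D$, all eigenvalues of $DM$ have positive real part. By [14], this says that the Lyapunov transformation of every $DM$ has the P-property. The problem of characterizing D-stability goes back to the 1950s [2] and is surveyed in [17]. Semidefinite Lyapunov inequalities were used to study it in [8].

**Proposition 6.** *Deciding whether a rational matrix $M$ is D-stable is ∀ℝ-complete, even if $M+M^T\succeq0$.*

*Proof.* Membership is clear. Let $M$ be as in (12), and suppose that $DMx=\lambda x$ with $x\ne0$. Then $\lambda\ne0$, and

$$(\operatorname{Re}\lambda)\,x^*D^{-1}x=\|x-\Pi x\|^2.$$

After complex conjugation if necessary, D-stability therefore fails exactly when $Cu=\mathrm i\Delta Au$ for some $u\ne0$ and some positive diagonal $\Delta$.

Write $\alpha\to\beta$ if $\beta=\mathrm i\delta\alpha$ for some $\delta>0$. This relation is equivalent to $\beta\to-\alpha$. So D-stability fails exactly when the constraints $\alpha(u)\to\beta(u)$ have a nonzero solution. Let $\alpha\parallel\beta$ abbreviate the two constraints $\alpha\to\omega$ and $\beta\to\omega$, with a new variable $\omega$. It says that $\beta$ is a positive multiple of $\alpha$.

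Feasibility of systems of quadratic equations is ∃ℝ-hard. Replace each unknown by a difference of two positive unknowns, and name all products. This gives a system in $x_0=1$ and $x_1,\dots,x_d>0$, with equations $x_jx_l=x_k$ and $\ell(x)=0$ for linear forms $\ell$. For each index $j$ and each equation, impose

$$\xi_j\to\zeta_0,\qquad \xi_0\to\zeta_j,\qquad \xi_0+\zeta_0\parallel\xi_j+\zeta_j,\tag{13}$$

$$\xi_0+\zeta_l\parallel\xi_j+\zeta_k\quad(\text{for }x_jx_l=x_k),\qquad \zeta_0\parallel\ell(\xi)+\zeta_0\quad(\text{for }\ell(x)=0).\tag{14}$$

If $\xi_0=0$, all variables vanish. Otherwise, scale so that $\xi_0=1$. Then (13) says exactly that $\xi_j=x_j$ and $\zeta_j=\mathrm i s x_j$ with $s,x_j>0$. The first constraint in (14) says that $x_j+\mathrm isx_k$ is a positive multiple of $1+\mathrm isx_l$, that is, $x_k=x_jx_l$. The second says that $\ell(x)=0$. Thus $M$ is D-stable exactly when the system is infeasible. □

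## 6. Conclusion

For monotone transformations on blocks of order two, the chain

$$\text{Cartesian P}\Longrightarrow\text{Lipschitzian}\Longrightarrow\mathrm P_2\Longrightarrow\text{GUS}$$

can realize any nested family of open semialgebraic sets. Each member is ∀ℝ-complete, and knowing the next member does not make it easier to decide. For the Cartesian P-property, the dependence on the block structure is as follows.

| Block structure | Complexity of recognition |
|---|---|
| Bounded number of blocks | polynomial time |
| Bounded number of nonscalar blocks | co-NP-complete |
| Any number of blocks of order two | ∀ℝ-complete |

The Lipschitzian, P₂-, GUS- and P-properties are ∀ℝ-complete already for one block. In this precise sense, the Cartesian P-property of Chen and Qi is the more accessible one.

These results concern recognition only. They give no lower bound for solving an SDLCP that is already known to have the GUS-property, and we leave that question open.
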